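# Function Learning from Interpolation: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

Anthony and Bartlett showed that a class of $[0,1]$-valued functions approximates from interpolated examples exactly when its fat-shattering function is finite. We give a short, self-contained proof that uses no covering numbers, concentration inequalities or auxiliary scale-sensitive dimensions. Sufficiency follows from Sauer's lemma and the symmetry of a random sample, and necessity from the pigeonhole principle. The same arguments improve the original bounds on sample length.

## 1. Introduction

Suppose that a learner is shown the values of a target function at some random points, and returns any member of a class $\mathscr H$ that nearly fits them. We would like this hypothesis to be close to the target on most of the domain, however it was selected. Anthony and Bartlett [5] formalized the requirement as follows.

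**Definition.** Let $\mathscr C$ and $\mathscr H$ be classes of real-valued functions on a set $X$. Given a target $t:X\to\mathbb R$, a probability measure $P$ on $X$ and $\eta,\gamma,\epsilon\in(0,1)$, call a sample $\mathbf z\in X^m$ *misleading* if some $h\in\mathscr H$ satisfies
$$|h(z_i)-t(z_i)|<\eta\quad(1\le i\le m)\qquad\text{and}\qquad P\{|h-t|\ge\eta+\gamma\}\ge\epsilon .$$
The class $\mathscr H$ *approximates $\mathscr C$ from interpolated examples* if, for all $\eta,\gamma,\epsilon,\delta\in(0,1)$, there is a positive integer $m_0(\eta,\gamma,\epsilon,\delta)$ such that, for every $t\in\mathscr C$, every $P$ and every $m\ge m_0$, the misleading samples have $P^m$-probability at most $\delta$. Such an $m_0$ is a *sufficient sample length function*.

As in [5], the functions and events that occur are assumed measurable. This is automatic when $X$ is countable.

The main theorem of [5] characterizes this property by the fat-shattering function. Sufficiency is proved there by combining a double sample with the covering number bound of Alon, Ben-David, Cesa-Bianchi and Haussler [2]. Necessity is proved by discretizing the class, comparing a family of 'gapped' dimensions through a second bound of the same kind, and applying a lower bound for binary learning [9].

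Later work offers other routes to sufficiency. Aiyer, Mansour, Moran, Shao and Waknine [1] derive covering number bounds from the disambiguation theorem for partial concept classes [3]. Alon, Hanneke, Moran and Waknine [4] prove a sharp uniform convergence theorem by covering and chaining. Both routes require the construction of a cover, a step which the proof below omits altogether. The usual lower bounds for uniform convergence do not directly give necessity, since here the target must lie in $\mathscr H$ and its values may reveal its identity.

Two earlier works are closest to our upper bound. Bourneuf, Charbit and Thomassé [8] extended the $\epsilon$-net theorem to partial concept classes (we rely on the account of their result in [4]). The one-sided form of Theorem 3.2 is a statement of that kind, and we claim no priority for it. The device of holding out points that are *all* errors, and then averaging over their positions, is used by Hanneke and Kontorovich [10, Section 4] for support vector machines. Our lower bound adapts the packing argument of Benedek and Itai [7], and obtains the packing from Assouad's construction for dual classes [6]. Our contribution is to show that these ideas reduce the whole characterization to two short counting arguments. No result of these papers is assumed.

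Section 2 states the theorem. Sections 3 and 4 prove its two directions, and Section 5 compares the resulting bounds with those of [5].

## 2. Definitions and the main result

Let $\mathscr H$ be a nonempty class of functions from $X$ to $[0,1]$, and let $\alpha>0$. A finite set $S\subseteq X$ is *$\alpha$-shattered* by $\mathscr H$ if there is an $r:S\to\mathbb R$ such that, for every $b:S\to\{-1,1\}$, some $h\in\mathscr H$ satisfies
$$b(x)\bigl(h(x)-r(x)\bigr)\ge\alpha\qquad(x\in S).$$
Subsets of an $\alpha$-shattered set are $\alpha$-shattered. The *fat-shattering function* $\mathrm{fat}_{\mathscr H}(\alpha)$, due to Kearns and Schapire [11], is the supremum of the sizes of the $\alpha$-shattered sets. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

**Theorem 2.1 (Anthony and Bartlett [5]).** *For a class $\mathscr H$ of functions from $X$ to $[0,1]$, the following are equivalent.*

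1. *$\mathscr H$ approximates $\mathscr H$ from interpolated examples.*
2. *$\mathscr H$ approximates $\mathbb R^X$ from interpolated examples.*
3. *$\mathrm{fat}_{\mathscr H}(\alpha)$ is finite for every $\alpha\in(0,1)$.*

## 3. The upper bound

We need only Sauer's lemma [13, 14], and we include its standard proof, in the form due to Pajor [12]. A family $\mathscr F$ of sets *shatters* a set $J$ if every subset of $J$ equals $I\cap J$ for some $I\in\mathscr F$.

**Lemma 3.1.** *If a family $\mathscr F$ of subsets of $\{1,\dots,m\}$ shatters no set with more than $d$ elements, then $|\mathscr F|\le\sum_{i\le d}\binom mi$.*

**Proof.** We show by induction on $|\mathscr F|$ that every family $\mathscr F$ shatters at least $|\mathscr F|$ sets. This is clear if $|\mathscr F|\le1$. Otherwise, choose $j$ lying in some but not all members, and split $\mathscr F$ into two parts according to whether a member contains $j$. A set shattered by either part omits $j$ and is shattered by $\mathscr F$. If $J$ is shattered by both parts, then $\mathscr F$ also shatters $J\cup\{j\}$. So the number of sets shattered by $\mathscr F$ is at least the sum of the numbers for the two parts. □

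By the binomial theorem, for $0<u\le1$ and real $d\ge0$,
$$\sum_{i\le d}\binom mi\le u^{-d}(1+u)^m\le u^{-d}e^{um}.\tag{3.1}$$

In the usual double sample, the error at some points may lie between $\eta$ and $\eta+\gamma$, and a cover is needed to deal with these points. We instead take $k$ test points and ask for a large error, of the same sign, at every one of them. This costs a factor $(\epsilon/2)^k$ in probability, which is outweighed by the $\binom mk$ possible positions of the test points.

**Theorem 3.2.** *Let $\eta,\gamma,\epsilon\in(0,1)$ and suppose that $d=\mathrm{fat}_{\mathscr H}(\gamma/2)$ is finite. For every $t:X\to\mathbb R$, every $P$ and every $m\ge1$, the probability $p$ that a sample of length $m$ is misleading satisfies*
$$p\le 6\,(12/\epsilon)^d\,e^{-\epsilon m/12}.$$

**Proof.** For $\mathbf z\in X^m$ and $s\in\{-1,1\}$, let $\mathscr F_s(\mathbf z)$ consist of the sets $I\subseteq\{1,\dots,m\}$ for which some $h\in\mathscr H$ satisfies
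$$s\bigl(h(z_i)-t(z_i)\bigr)\ge\eta+\gamma\quad(i\in I),\qquad s\bigl(h(z_i)-t(z_i)\bigr)<\eta\quad(i\notin I).$$
Suppose that $\mathscr F_s(\mathbf z)$ shatters $J$. The points $z_j$, $j\in J$, are distinct, since no such $I$ separates two indices carrying the same point. They are $\gamma/2$-shattered by $\mathscr H$, with $r(z_j)=t(z_j)+s(\eta+\gamma/2)$. Hence $|J|\le d$. By Lemma 3.1 and (3.1) with $u=\epsilon/12$, the family $\mathscr F(\mathbf z)=\mathscr F_1(\mathbf z)\cup\mathscr F_{-1}(\mathbf z)$ therefore satisfies
$$|\mathscr F(\mathbf z)|\le 2\,(12/\epsilon)^d e^{\epsilon m/12}.\tag{3.2}$$

Now draw $\mathbf z$ from $P^m$. Let $k=\lfloor\epsilon m/6\rfloor$, and let $K$ be the set of the last $k$ indices. An initial segment of a misleading sample is misleading, so $(z_1,\dots,z_{m-k})$ is misleading with probability at least $p$. Fix such a segment, and a function $h$ showing that it is misleading. For some sign $s$, the set $\{s(h-t)\ge\eta+\gamma\}$ has probability at least $\epsilon/2$. If the last $k$ points all fall in this set, then $K\in\mathscr F(\mathbf z)$. By Fubini's theorem,
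$$P^m\{K\in\mathscr F(\mathbf z)\}\ge p\,(\epsilon/2)^k .$$

Since $P^m$ is invariant under permutations of the coordinates, the same inequality holds for every set of $k$ indices in place of $K$. Summing over these sets gives
$$\mathbb E\,|\mathscr F(\mathbf z)|\ \ge\ p\binom mk(\epsilon/2)^k\ \ge\ p\,3^k\ \ge\ \frac p3\,e^{\epsilon m/6}.$$
The middle step uses $\binom mk\ge(m/k)^k\ge(6/\epsilon)^k$ when $k\ge1$, and is trivial when $k=0$. Comparison with (3.2) completes the proof. □

Solving for $m$ gives the following.

**Corollary 3.3.** *If $\mathscr H$ has finite fat-shattering function, then it approximates $\mathbb R^X$ from interpolated examples, with sufficient sample length function*
$$m_0(\eta,\gamma,\epsilon,\delta)=\left\lceil\frac{12}{\epsilon}\left(\mathrm{fat}_{\mathscr H}(\gamma/2)\,\ln\frac{12}{\epsilon}+\ln\frac6\delta\right)\right\rceil .$$

## 4. The lower bound

A large shattered set yields many functions that are pairwise far apart. On any short sample, most of them must be close to one of the others.

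**Theorem 4.1.** *Suppose that $\mathrm{fat}_{\mathscr H}(\alpha)=\infty$ for some $\alpha\in(0,1)$, and set $\eta=\gamma=\alpha$ and $\epsilon=1/2$. For every $m\ge1$ there are $t\in\mathscr H$ and $P$ for which a sample of length $m$ is misleading with probability at least $1/2$.*

**Proof.** Let $q=\lfloor1/\alpha\rfloor+1$ and $N=2q^m$. Take an $\alpha$-shattered set of $2^N$ points, label them $x_v$ for $v\in\{-1,1\}^N$, and let $P$ be uniform on them. For $1\le j\le N$, choose $h_j\in\mathscr H$ with
$$v_j\bigl(h_j(x_v)-r(x_v)\bigr)\ge\alpha\qquad\text{for all }v.$$
If $j\ne l$, then $v_j\ne v_l$ for half of the labels $v$, so
$$P\{|h_j-h_l|\ge2\alpha\}\ge1/2.\tag{4.1}$$

Fix $\mathbf z\in X^m$, and call $\bigl(\lfloor h_j(z_i)/\alpha\rfloor\bigr)_{i=1}^m$ the *signature* of $h_j$. There are at most $q^m=N/2$ signatures, so at least half of the functions $h_j$ share their signature with some other $h_l$. For such a pair, $|h_l(z_i)-h_j(z_i)|<\alpha$ for all $i$, and (4.1) shows that $\mathbf z$ is misleading for the target $h_j$.

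Thus every sample is misleading for at least half of the targets $h_1,\dots,h_N$. By averaging, for one of these targets the misleading samples have probability at least $1/2$. □

**Proof of Theorem 2.1.** Corollary 3.3 shows that (3) implies (2), and (2) trivially implies (1). If (3) fails at $\alpha$, then Theorem 4.1 shows that no value of $m_0(\alpha,\alpha,1/2,1/4)$ suffices for targets in $\mathscr H$. So (1) implies (3). □

The proof of the main theorem is now complete. Anthony and Bartlett also give quantitative lower bounds, one for each class of targets. These too follow from counting signatures, if we use the distribution of Ehrenfeucht, Haussler, Kearns and Valiant [9].

**Theorem 4.2.** *Let $0<\tau\le\eta<1$, $0<\gamma<1$, $0<\epsilon\le1/8$ and $0<\delta\le1/4$. Put $q=\lfloor1/\tau\rfloor+1$, and let $d$ be an integer with $\log q<d<\mathrm{fat}_{\mathscr H}\bigl((\gamma+\tau)/2\bigr)$. Suppose that, for every $t\in\mathbb R^X$ and every $P$, a sample of length $m$ is misleading with probability at most $\delta$. Then*
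$$m\ge\max\left\{\frac1{16\epsilon}\left(\frac d{3\log q}-2\right),\ \frac{1-\epsilon}{\epsilon}\ln\frac1\delta\right\}.$$
*If $\tau=\eta$, the supposition is needed only for $t\in\mathscr H$.*

**Proof.** Take a $(\gamma+\tau)/2$-shattered set $\{x_0,\dots,x_d\}$. For each $b\in\{-1,1\}^d$, choose $h_b\in\mathscr H$ with
$$b_i\bigl(h_b(x_i)-r(x_i)\bigr)\ge(\gamma+\tau)/2\qquad(1\le i\le d).$$
Define $t_b(x_i)=h_b(x_i)+(\eta-\tau)b_i$ for $1\le i\le d$, and $t_b=h_b$ elsewhere. If $\tau=\eta$, then $t_b=h_b\in\mathscr H$. For all $b$ and $c$:

(a) if $\lfloor h_c(x)/\tau\rfloor=\lfloor h_b(x)/\tau\rfloor$, then $|h_c(x)-t_b(x)|<\tau+(\eta-\tau)=\eta$;

(b) if $c_i\ne b_i$, then $|h_c(x_i)-t_b(x_i)|\ge(\gamma+\tau)+(\eta-\tau)=\eta+\gamma$.

For the first bound, let $P$ give mass $8\epsilon/d$ to each of $x_1,\dots,x_d$ and the remaining mass to $x_0$. By Markov's inequality, with probability at least $1/2$ the sample has at most $16\epsilon m$ entries other than $x_0$. On such a sample $\mathbf z$ there are at most $q^{16\epsilon m+1}$ signatures $\bigl(\lfloor h_b(z_i)/\tau\rfloor\bigr)_{i=1}^m$.

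If $\mathbf z$ is not misleading for $t_b$, then by (a) and (b) every $c$ with the same signature as $b$ differs from $b$ in fewer than $d/8$ coordinates. By (3.1) with $u=1/8$, there are at most $(8e)^{d/8}\le2^{2d/3}$ such $c$. So the proportion of $b$ for which $\mathbf z$ is not misleading is at most $q^{16\epsilon m+1}2^{-d/3}$. Averaging over $b$ and $\mathbf z$ gives
$$\tfrac14\ge\delta\ge\tfrac12\left(1-q^{16\epsilon m+1}2^{-d/3}\right).$$
As $q\ge2$, it follows that $q^{16\epsilon m+2}\ge2^{d/3}$, which is the first bound.

For the second, since $2^d>q$ there are $b\ne c$ with $\lfloor h_b(x_0)/\tau\rfloor=\lfloor h_c(x_0)/\tau\rfloor$. Choose $i$ with $b_i\ne c_i$, and put mass $\epsilon$ on $x_i$ and $1-\epsilon$ on $x_0$. The sample $(x_0,\dots,x_0)$ is misleading for $t_b$, so $(1-\epsilon)^m\le\delta$. The bound follows because $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$. □

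## 5. Discussion

The sufficient sample length in [5, Corollary 3.3] has order
$$\frac1\epsilon\left(d\log^2\frac d{\gamma\epsilon}+\log\frac1\delta\right),\qquad d=\mathrm{fat}_{\mathscr H}(\gamma/8).$$
Our Corollary 3.3 replaces the squared logarithm by $\ln(12/\epsilon)$, and the scale $\gamma/8$ by $\gamma/2$. For arbitrary targets, no larger scale will do. Indeed, if $\mathrm{fat}_{\mathscr H}(\alpha)=\infty$ for some $\alpha>\gamma/2$, then Theorem 4.2 with $\tau=\min\{\eta,2\alpha-\gamma\}$ shows that no sample length suffices when $\epsilon\le1/8$ and $\delta\le1/4$.

The cases $\tau=\gamma$ and $\tau=\eta$ of Theorem 4.2 correspond to Theorems 4.5 and 4.6 of [5], respectively. Up to constant factors, they replace the divisor $\log^2(4d/\gamma^2)$ in those bounds by $\log(2/\tau)$. Our restrictions on $\epsilon$ and $\delta$ are no stronger than those of [5, Lemma 4.4], on which both of those theorems rest.
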